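# A Dichotomy for Closest-World Distances in Stable Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Galles and Pearl asked what structure causal knowledge imposes on the distance between possible worlds. We ask whether that distance can be described at all. Almost every linear causal model, with or without feedback, has a metric whose closest worlds are exactly the results of interventions. If the model and all its submodels are dynamically stable, however, there are only two possibilities: either a polyhedral norm serves as the distance, or no Borel total preorder of worlds does. The second case is typical of large Gaussian models. With independent coefficients of variance $\sigma^2/n$, for any fixed $0<\sigma<1/2$, its probability tends to one. For an explicit stable model with three equations, the existence of a totally preordered closest-world semantics is provable in ZFC and independent of ZF with dependent choice, provided ZF is consistent. The analysis rests on a strengthening of the reversibility axiom, which characterizes Borel closest-world semantics among all causal models with real variables and Borel equations.

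## 1 Introduction

A closest-world account of counterfactuals owes us a measure of closeness. Galles and Pearl (1998) observed that speakers must hold this measure in some compact form, and proposed that a causal model supplies it. Their candidate was the number of interventions that separate two worlds. They argued that Lewis's axioms [Lewis, 1973] hold in every causal model, including models with feedback.

Halpern (2013) showed that the last claim is false. Recursive models have a closest-world semantics, but some feedback models with unique solutions do not. Zhang (2013) and Fang and Zhang (2023) then characterized and axiomatized the models that do. This work concerns variables with finitely many values, where any ranking of worlds can be written down as a list.

The feedback example in [Galles and Pearl, 1998] is of another kind. It is a pair of linear equations for supply and demand, and it has a continuum of worlds. For such models, obeying Lewis's logic and having a describable distance are separate matters. The question of this paper is: *when a linear causal model has a closest-world semantics, can the distance be described?*

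We adopt a generous standard of description and ask only that the relation "at least as close as" be a Borel set. This admits any distance built from continuous functions by limits and countable case distinctions. We obtain four answers.

1. On every graph, almost every linear model is represented by a metric. In this sense the claim of Galles and Pearl is generically correct (Corollary 1).
2. A linear model that is stable in all its submodels either is represented by a polyhedral norm or has no Borel ranking of worlds. A norm exists exactly when every sequence of partial adjustments converges (Theorem 4).
3. With probability tending to one, a large Gaussian model has a metric but no Borel ranking, however small the fixed scale $\sigma$ of its coefficients (Theorem 5).
4. For the stable model
$$x=0.55(y-z)+u_1,\qquad y=0.55(z-x)+u_2,\qquad z=0.55(x-y)+u_3,$$
the axiom of choice yields a ranking, but ZF with dependent choice, if consistent, cannot prove that one exists (Theorem 6).

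Section 2 gives the definitions. Section 3 introduces reversibility in distribution and proves it sound and complete for Borel rankings. Section 4 treats linear models, and Section 5 works out the three-variable example. Section 6 discusses the scope of the results. We work in ZFC unless we say otherwise.

## 2 Causal Models and Closest Worlds

### 2.1 Definitions

As in [Galles and Pearl, 1998], a *causal model* $M$ has an equation $v_i=f_i(pa_i,u)$ for each endogenous variable $V_i$, where $i\in[n]=\{1,\dots,n\}$. Every submodel $M_x$, formed by replacing the equations of a set $X$ with $X=x$, must have a unique solution. Our variables are real-valued.

We fix the exogenous state $u$, so a *world* is a vector $v\in\mathbb R^n$. Worlds with a different $u$ can be ranked behind all of these. The *actual world* $v^*$ is the solution of $M$.

**Definition 1** (release) For $T\subseteq[n]$, let $P_Tv$ be the solution of the submodel that holds the variables outside $T$ at their values in $v$. We call $P_T$ the *release* of $T$. A *path* is a sequence of worlds, each obtained from its predecessor by a release. We write $w\lhd v$ if some finite path from $v$ to $w$ has at least one step that changes the world.

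**Definition 2** (closeness order) A *closeness order* for $M$ is a total preorder $\preceq$ on worlds such that
$$P_Tv\ne v\implies P_Tv\prec v\qquad\text{for all }T,v. \tag{1}$$
A metric $d$ *represents* $M$ if ranking worlds by $d(v^*,\cdot)$ gives a closeness order. A norm represents $M$ if its metric does.

Eq. (1) says that the solution of $M_x$ is the unique closest world in which $X=x$. It follows that $w\lhd v$ implies $w\prec v$.

Admitting more elaborate worlds does not affect the existence question. Suppose a Lewis structure, with any totally preordered set of worlds, verifies exactly the same statements "if $X=x$, then $Y=y$" as $M$. Put $v\preceq v'$ if for every world with values $v'$ there is one at least as close with values $v$. This is a total preorder. For each antecedent, Lewis's truth condition provides a world that carries the solution of $M_x$ and is closer than every antecedent-world with other values. Hence Eq. (1) holds. This reduction uses no choice.

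**Definition 3** (linear model) A *linear model* has equations $v=Bv+u$, where $B$ has zero diagonal and all principal minors of $A=I-B$ are nonzero. Its graph has an arrow $i\to j$ when $B_{ji}\ne0$. We write $M[T]$ for the model with matrix $B_{TT}$.

In a linear model we translate coordinates so that $v^*=0$. The *residual* $(Av)_i$ is then the amount by which $v$ violates equation $i$. Let $\mathbb R^T$ be the space of vectors supported on $T$, and let $E_T=\{v:(Av)_T=0\}$. Then
$$\mathbb R^n=E_T\oplus\mathbb R^T, \tag{2}$$
and $P_T$ is the projection onto $E_T$ along $\mathbb R^T$. In particular, $P_{\{i\}}v=v-(Av)_ie_i$.

For $S\subseteq T$, the map $P_S$ fixes $E_T$ pointwise and acts on $\mathbb R^T$ as the release of $S$ in $M[T]$. Thus every path of $M[T]$ is a path of $M$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the corresponding operator norm, and $\rho$ for the spectral radius.

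**Definition 4** (stability) A linear model is *stable* if $\rho(B_{TT})<1$ for every nonempty $T$.

Stability means that simultaneous iteration of the equations converges under every intervention. Requirements of this kind go back to Fisher (1970); see also [Hyttinen et al., 2012]. Every model with $\|B\|<1$ is stable.

### 2.2 Example: Supply and Demand

In centered coordinates, the market model of Galles and Pearl is $q=b_1p$, $p=b_2q$. Assume $b_1b_2\ne0$. A release that carries a nonzero world from one of these two lines to the other multiplies $|pq|$ by $|b_1b_2|$.

Rank the origin first, the other points of the two lines next, and all remaining worlds last. On the lines, rank by increasing $|pq|$ if $|b_1b_2|<1$, and by decreasing $|pq|$ if $|b_1b_2|>1$. This is a Borel closeness order. In the second case no norm represents the model, because two releases multiply a world on either line by $b_1b_2$.

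If $b_1b_2=-1$, four releases form a loop, and there is no closeness order. So in this example a ranking is easy to describe whenever it exists. We shall see that a third variable changes this.

## 3 Reversibility in Distribution

Unique solvability, the source of the reversibility axiom, excludes loops of two steps. Indeed, if $w=P_Tv$ and $v=P_Sw$, then $v$ and $w$ agree outside $S\cap T$ and both satisfy the equations of $S\cap T$, so $v=w$. We consider two stronger properties.

**Property 1** (no loops) There is no world $v$ with $v\lhd v$.

**Property 2** (reversibility in distribution) There are no random worlds $Z_0,Z_1$ with the same distribution such that $Z_1\lhd Z_0$ almost surely.

Property 1 is necessary for a closeness order. It is also sufficient, since every strict partial order extends to a linear order. This is a familiar argument from revealed preference theory [Richter, 1966], and for finite models it is close to the characterizations of Zhang and Fang. It says nothing about the form of the order. For that we need Property 2.

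### 3.1 Soundness

Throughout this section, the functions $f_i(\cdot,u)$ are Borel but need not be linear. Each $P_T$ has a Borel graph and is therefore a Borel map. Hence $\lhd$ is a Borel relation.

**Theorem 1** *A causal model with Borel equations that has a Borel closeness order is reversible in distribution.*

**Proof:** Suppose $Z_0,Z_1$ violate Property 2. Using the conditional law of $Z_1$ given $Z_0$ as a transition kernel, we obtain a stationary sequence with $Z_{k+1}\prec Z_k$ almost surely. By ergodic decomposition, we may assume that the sequence is ergodic. Let $\nu$ be the law of $Z_0$.

Fix a world $y$. The event $\{Z_0\preceq y\}$ is almost surely contained in its shift $\{Z_1\preceq y\}$, which has the same probability. It is therefore invariant and has probability $0$ or $1$. The same holds for $\{y\preceq Z_0\}$, which contains its shift. These probabilities are not both $1$, for then $y\preceq Z_1\prec Z_0\preceq y$ almost surely.

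By totality, every $y$ lies in one of the Borel sets
$$\{y: y\prec z\text{ for }\nu\text{-almost all }z\},\qquad \{y: z\prec y\text{ for }\nu\text{-almost all }z\}.$$
One of them has positive measure. By Fubini's theorem, almost every pair $(y,z)$ from that set satisfies both $y\prec z$ and $z\prec y$, a contradiction. □

### 3.2 Completeness

For $a,b\in2^{\mathbb N}$, write $a<_0b$ if they differ in a finite nonempty set of places and $a$ has $0$ at the last of these. We use the following theorem, transferred from Baire space to $\mathbb R^n$ by a Borel isomorphism.

> [Kanovei, 1998] A Borel strict partial order $\lhd$ on $\mathbb R^n$ either extends to a Borel linear order, or admits a Borel injection $F:2^{\mathbb N}\to\mathbb R^n$ such that $a<_0b$ implies $F(a)\lhd F(b)$.

**Theorem 2** *A causal model with Borel equations that is reversible in distribution has a Borel closeness order.*

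**Proof:** Applied to constant random worlds, Property 2 gives Property 1. Thus $\lhd$ is a strict partial order, and it suffices to exclude Kanovei's second alternative.

Let $a$ be a sequence of fair coin tosses. Obtain $a^+$ by changing its first $0$ to $1$ and all earlier digits to $0$. Then $a^+$ has the same law as $a$, and $a<_0a^+$ almost surely. The worlds $Z_0=F(a^+)$ and $Z_1=F(a)$ would violate Property 2. □

## 4 Distances in Linear Models

### 4.1 Existence of a Metric

The least number of interventions that turns $v^*$ into $v$ is the number of nonzero residuals of $v$. This count belongs to a larger family of distances.

Recall that an *absolute value* on the field $\mathbb R$ is a multiplicative, subadditive function $|\cdot|_*:\mathbb R\to[0,\infty)$ that vanishes only at $0$. Given an absolute value and weights $\omega_i>0$, define the metric
$$d(v,v')=\sum_i\omega_i\,\big|(A(v-v'))_i\big|_*. \tag{3}$$
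Counting interventions corresponds to unit weights and the trivial absolute value, which is $1$ on all nonzero numbers.

**Theorem 3** *The metric of Eq. (3) represents the linear model $M$ if and only if*
$$\sum_j\omega_j|B_{ji}|_*<\omega_i\qquad\text{for every }i. \tag{4}$$

**Proof:** Releasing $\{i\}$ changes the residual vector $e_i$ into $Be_i$, so Eq. (4) is necessary.

Conversely, let $w=P_Tv$ and $\delta=v-w\ne0$. For $i\in T$ we have $(Aw)_i=0$ and $(Av)_i=\delta_i-(B\delta)_i$. For $j\notin T$ we have $(Av)_j=(Aw)_j-(B\delta)_j$. The triangle inequality gives
$$d(0,v)-d(0,w)\ \ge\ \sum_{i\in T}\omega_i|\delta_i|_*-\sum_j\omega_j|(B\delta)_j|_*\ \ge\ \sum_{i\in T}\Big(\omega_i-\sum_j\omega_j|B_{ji}|_*\Big)|\delta_i|_*>0.\quad\square$$

Counting interventions therefore fails as soon as the graph has an arrow. For the ordinary absolute value, Eq. (4) is the classical diagonal dominance condition of relaxation theory [Chazan and Miranker, 1969]. Other absolute values reach much further.

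**Corollary 1** *A linear model is represented by a metric of the form (3) if either*

*(a) its nonzero coefficients are algebraically independent over $\mathbb Q$, or*

*(b) its coefficients are rational and some prime $p$ divides all their numerators in lowest terms.*

*In particular, on every graph, Lebesgue-almost every linear model is represented by a metric.*

**Proof:** Take unit weights. In case (a), dividing each nonzero coefficient by a positive integer $m$ defines an automorphism of the field they generate. Extend it to an automorphism $\varphi$ of $\mathbb C$, and put $|x|_*=|\varphi(x)|$. Eq. (4) holds for large $m$.

In case (b), we may assume $n\ge2$. Normalize the $p$-adic absolute value by $|p|_*=1/n$. Extend it to $\mathbb R$ through a field isomorphism between $\mathbb C$ and the algebraic closure of $\mathbb Q_p$. Each sum in Eq. (4) is then at most $(n-1)/n$. □

The use of a $p$-adic absolute value on the reals is borrowed from Monsky (1970). Both constructions use the axiom of choice. We next determine when a stable model allows anything better.

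### 4.2 The Dichotomy

**Definition 5** (settling) Let $L(v)$ be the supremum of the Euclidean lengths of finite paths that start at $v$. A linear model *settles* if $L(v)<\infty$ for every $v$. We write $L_T$ for the corresponding function of $M[T]$.

The function $L$ is a supremum of seminorms, and $L(v)\ge|v|$ because $P_{[n]}v=0$. If $M$ settles, then $L$ is a norm. This norm represents $M$, since
$$L(P_Tv)+|v-P_Tv|\le L(v). \tag{5}$$
Norms with this property are known in the theory of matrix products, as is the equivalence between convergence of all paths and the existence of a norm that decreases at every nontrivial step [Beyn and Elsner, 1997; Vladimirov et al., 2000]. The main point of the next theorem is that an arbitrary Borel order, with no continuity, convexity or homogeneity, already forces such a norm to exist.

**Theorem 4** *For a stable linear model $M$, the following are equivalent.*

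*(i) $M$ has a Borel closeness order.*

*(ii) $M$ is represented by a polyhedral norm, that is, by $\max_j|\phi_j(v)|$ for finitely many linear forms $\phi_j$.*

*(iii) Every infinite path converges.*

*(iv) $M$ settles.*

The proof uses four lemmas. The first produces the polyhedral norm. The others show that a smallest submodel that fails to settle also violates Property 2.

**Lemma 1** *A linear model that settles is represented by a polyhedral norm.*

**Proof:** We show by induction on $n$ that there is a finite set $F=-F$, with $0$ in the interior of its convex hull $\Pi$, such that
$$P_Sf=f\quad\text{or}\quad P_Sf\in\operatorname{int}\Pi\qquad\text{for all }f\in F,\ S\subseteq[n]. \tag{6}$$
For $n=0$, take $F=\{0\}$.

Let $\mathcal B$ be the unit ball of $L$, and fix $y\in\partial\mathcal B$. The set $T=\{i:(Ay)_i=0\}$ is a proper subset of $[n]$. Since $M[T]$ settles, induction gives a set $F_T\subset\mathbb R^T$. Choose a finite $G\subset E_T$ whose convex hull is a neighborhood of $0$ in $E_T$. For $\delta>0$, put
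$$F_y=y+\delta(G\cup F_T).$$
By Eq. (2), $y$ is interior to $\operatorname{conv}F_y$. So is $y+\delta z$ whenever $z$ is interior to $\operatorname{conv}F_T$ within $\mathbb R^T$.

If $S\subseteq T$, then $P_S$ fixes the points of $y+\delta G$ and sends $y+\delta f$ to $y+\delta P_Sf$. Each point of $F_y$ is thus either fixed or sent into the interior of $\operatorname{conv}F_y$. If $S\not\subseteq T$, then $P_Sy\ne y$, so $L(P_Sy)<1$. Choose $\delta$ so small that $P_SF_y\subset\operatorname{int}\mathcal B$ for all such $S$.

Finitely many of the sets $\operatorname{conv}F_y$ cover $\partial\mathcal B$. Let $F$ be the union of these $F_y$ and their negatives. Then $\Pi\supseteq\mathcal B$, and Eq. (6) follows.

Let $N$ be the norm with unit ball $\Pi$. A world $v$ with $N(v)=1$ is a convex combination $\sum t_ff$ of points of $F$. If $P_S$ moves $v$, it moves some $f$ with $t_f>0$. Hence $N(P_Sv)\le\sum t_fN(P_Sf)<1$. □

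Let $\mathcal S$ denote the set of all finite products of releases. Call $M$ *critical* if it does not settle but $M[T]$ settles for every proper subset $T$. A critical model has at least two variables.

**Lemma 2** *Let $M$ be critical.*

*(a) The graph of $M$ is strongly connected.*

*(b) If $\mathcal S$ is bounded, then Property 2 fails and some path does not converge.*

**Proof:** (a) Otherwise $[n]$ splits into nonempty sets $T,D$ with $A_{TD}=0$. Then $P_S=P_{S\cap D}P_{S\cap T}$. Splitting a step does not shorten a path, so we need only consider releases within $T$ or within $D$. Put
$$z=v_D+A_{DD}^{-1}A_{DT}v_T.$$
A release within $D$ fixes $v_T$, acts on $z$ as in $M[D]$, and moves $z$ and $v$ by the same vector. A release within $T$ acts on $v_T$ as in $M[T]$, and moves $z$ by at most a constant times the length of the step. By Eq. (5), for large $c$ the quantity $cL_T(v_T)+L_D(z)$ decreases by at least the length of each step. So $M$ settles, a contradiction.

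(b) For nonempty $T$, a *$T$-round* is a sequence of sets with union $T$, no proper initial segment of which has union $T$. Let $\mathcal R_T$ be the set of products of releases along $T$-rounds. Let $\mathcal S_T$ be the set of products along all sequences with union $T$, so that $\mathcal S_\emptyset=\{I\}$.

We first show, by induction on $T$, that $\mathcal R_T$ is compact, and that $\mathcal S_T$ is compact when $T\ne[n]$. The set $\mathcal R_T$ is the finite union of the compact sets $P_S\mathcal S_{T'}$ with $T'\subsetneq T$ and $S\cup T'=T$.

Now let $T\ne[n]$. Along a $T$-round, some step moves any given nonzero $z\in\mathbb R^T$, since otherwise $z\in E_T$. By Eq. (5) and compactness, all $T$-rounds contract $L_T$ by a common factor $\theta<1$. A sequence with union $T$ splits into $m\ge1$ rounds followed by a sequence with smaller union. By Eq. (2), its product lies within $O(\theta^m)$ of $P_T\in\mathcal S_T$. For bounded $m$, these products form a compact set. Hence $\mathcal S_T$ is compact.

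From here on, "round" means $[n]$-round. Since $\mathcal S$ is bounded, $N(v)=\sup_{W\in\mathcal S}|Wv|$ is a norm that no release increases.

Suppose that, for some $m$, every product of $m$ rounds has operator norm less than $1$ with respect to $N$. By compactness, worlds then shrink geometrically with the number of rounds. A path from $v$ whose releases lie within a proper subset $T$ has length at most $L_T(v-P_Tv)$. So a complete or incomplete round from $v$ has length $O(|v|)$, uniformly. Summing over rounds shows that $M$ settles, a contradiction.

Consequently, for each $m$, some unit vector keeps its $N$-norm through $m$ rounds. Let $\Omega$ be the set of infinite sequences $(v^k)$ with $N(v^k)=1$ and $v^{k+1}\in\mathcal R_{[n]}v^k$. By compactness, $\Omega$ is nonempty and compact. The shift maps it into itself, so it carries a shift-invariant probability measure, by the Krylov–Bogolyubov theorem. Since $v^1\lhd v^0$ throughout $\Omega$, Property 2 fails.

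A sequence in $\Omega$ lies on a path that releases each variable infinitely often. A limit of this path would satisfy every equation and hence equal $0$. This is incompatible with $N(v^k)=1$. □

To handle unbounded $\mathcal S$, we study the worlds produced by a single intervention. Let $C=A^{-1}$, with columns $c_1,\dots,c_n$. Each $C_{kk}$ is a ratio of principal minors and so is nonzero. Interventions on $V_k$ alone produce the multiples of $c_k$, and the release of all other variables is
$$Q_kv=\frac{v_k}{C_{kk}}\,c_k.$$

**Definition 6** (gain) A number $\lambda\ne0$ is a *gain at $k$* if $\lambda c_k\lhd c_k$.

By linearity, products of gains at $k$ are gains at $k$. If $W\in\mathcal S$ and $Wc_k=\lambda c_k$ with $\lambda\notin\{0,1\}$, then $\lambda$ is a gain. The simplest way to return to the line of $c_k$ is
$$Q_kP_{\{k\}}c_k=(1-1/C_{kk})\,c_k. \tag{7}$$

**Lemma 3** *Suppose the graph is strongly connected and $\mathcal S$ is unbounded. Then every $k$ has a gain $\lambda$ with $|\lambda|>1$, and so some path is unbounded. If some $k$ also has a gain $\mu$ with $|\mu|<1$, then Property 2 fails.*

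**Proof:** The inverse of a block triangular matrix is block triangular. So the graph of $C$, like that of $A$, is strongly connected. We have $Q_jc_i=(C_{ji}/C_{jj})c_j$. Composing along directed paths in the graph of $C$, we obtain $X_j,Y_i\in\mathcal S$ with
$$X_jc_k=\alpha_jc_j,\qquad Y_iv=\alpha'_iv_ic_k,\qquad \alpha_j,\alpha'_i\ne0.$$
Then $Y_iWX_jc_k=\alpha'_i\alpha_j(WC)_{ij}\,c_k$. These multipliers are unbounded as $i,j$ and $W\in\mathcal S$ vary. This proves the first claim.

For the second, put $a=\log\lambda^2>0$ and $b=-\log\mu^2>0$. On $[0,a+b)$, define $\tau(s)=s+a$ for $s<b$, and $\tau(s)=s-b$ otherwise. Since $\lambda^2$ and $\mu^2$ are gains,
$$e^{\tau(s)}c_k\ \lhd\ e^sc_k\qquad\text{for every }s. \tag{8}$$
The map $\tau$ is rotation by $a$ on a circle of length $a+b$. It preserves the uniform distribution, so Eq. (8) violates Property 2. □

**Lemma 4** *A critical model with $\rho(B)<1$ has, at some $k$, a gain $\mu$ with $|\mu|<1$.*

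**Proof:** For $|z|<1$, the real part of $1/(1-z)$ exceeds $1/2$. Hence $\operatorname{tr}C>n/2$, and $C_{kk}>1/2$ for some $k$. The multiplier in Eq. (7) then lies in $(-1,1)$. We are done unless it is zero, so assume $C_{kk}=1$.

By Lemma 2(a), there is a shortest directed cycle $k\to i_1\to\dots\to i_m\to k$ through $k$. Put $D=\{i_1,\dots,i_m\}$ and $S=D\cup\{k\}$. By the Schur complement formula, the multiplier of Eq. (7) in the model $M[S]$ is
$$g=1-1/(A_{SS}^{-1})_{kk}=B_{kD}A_{DD}^{-1}B_{Dk}.$$
The cycle has no shortcuts, so $g=B_{ki_m}(A_{DD}^{-1})_{i_mi_1}B_{i_1k}$. For the same reason, the minor that gives this entry of $A_{DD}^{-1}$ is triangular, with the nonzero numbers $-B_{i_{r+1}i_r}$ on its diagonal. Thus $g\ne0$, and so $S\ne[n]$. Since $M[S]$ settles and $g\ne1$, Eq. (5) gives $|g|<1$.

Consider $y=P_DP_{\{k\}}c_k$ in $M$. Its $k$th coordinate is $C_{kk}-1=0$. By Eq. (2), its residuals on $S$ are those computed in $M[S]$, so $(Ay)_k=g$. Therefore $P_{\{k\}}y$ has $k$th coordinate $-g$, and $Q_kP_{\{k\}}y=-g\,c_k$. Take $\mu=-g$. □

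**Proof of Theorem 4:** Condition (iv) implies (iii), because a path of finite length converges. It implies (ii) by Lemma 1, and (ii) implies (i).

Suppose (iv) fails. Then some $M[T]$ is critical, and $\rho(B_{TT})<1$ by stability. If its products of releases are bounded, apply Lemma 2(b). Otherwise apply Lemmas 2(a), 3 and 4. In either case $M[T]$, and hence $M$, has a nonconvergent path and violates Property 2. So (iii) fails, and (i) fails by Theorem 1. □

The case $|b_1b_2|>1$ of Section 2.2 shows that the stability hypothesis cannot be dropped.

### 4.3 Large Models

One might expect weak feedback to guarantee a norm. It does so for symmetric $B$: if $\|B\|<1$, then $(v^{\mathsf T}Av)^{1/2}$ represents the model. With independent coefficients the outcome is different.

**Theorem 5** *Fix $0<\sigma<1/2$, and let the off-diagonal entries of $B$ be independent $N(0,\sigma^2/n)$ variables. With probability tending to one as $n\to\infty$, the model is stable, is represented by a metric, and has no Borel closeness order.*

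We must construct an unbounded path. The divergence theorem of Chazan and Miranker (1969) does not supply one, because it lets variables read outdated values, whereas a release reads the current world. Instead, we choose the times at which each variable is released according to its own coefficients. Two probabilistic lemmas are needed, and both are proved in Appendix A.

For a partition $\pi$ of $[m]$ into intervals, write $s<_\pi t$ if $s$ lies in an earlier interval than $t$. For $\xi,\eta\in\mathbb R^m$, let $\pi(\xi,\eta)$ maximize $\sum_{s<_\pi t}\xi_s\eta_t$, with ties broken by a fixed rule. Taking $\xi,\eta$ to be independent standard Gaussian vectors, define the $m\times m$ matrix
$$\Gamma_{ts}=E\big[\xi_s\eta_t\,\mathbf 1(s<_{\pi(\xi,\eta)}t)\big].$$

**Lemma 5** *The norm $\|\Gamma\|$ is unbounded as $m$ varies.*

**Lemma 6** *Let $H$ be an $n\times n$ matrix of independent $N(0,1/n)$ entries, and fix $p\ge1$. Then $y^{\mathsf T}HN_{p-1}H\cdots N_1Hx\to0$ in probability, uniformly over deterministic vectors $x,y$ and matrices $N_j$ of norm at most $1$.*

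**Proof of Theorem 5:** Fix $\theta\in(2\sigma,1)$. We have $\|H\|\to2$ in probability [Geman, 1980], and the diagonal of $H$ tends to zero in norm. Hence $\|B\|\le\theta$ with probability tending to one. We work on this event, on which the model is stable. Corollary 1(a) almost surely supplies a metric. By Theorem 4, it remains to find a product of releases with spectral radius greater than $1$.

*The schedule.* By Lemma 5, fix $m$ with $\sigma^2\|\Gamma\|>1$. Designate $2m$ variables $i_1,\dots,i_m,j_1,\dots,j_m$ as *hubs*, and put $\operatorname{ind}(i_s)=\operatorname{ind}(j_s)=s$. The remaining variables form the set $R$ of *relays*. Write $B_{ab}=\sigma g_{ab}/\sqrt n$. Give each relay $r$ the two partitions
$$\pi_r=\pi\big((g_{ri_s})_s,(g_{j_tr})_t\big),\qquad \pi'_r=\pi\big((g_{i_sr})_s,(g_{rj_t})_t\big).$$

The *forward sweep* first releases $R$. Then, for $s=1,\dots,m$, it releases $\{i_s,j_s\}$, followed by the set of relays $r$ for which $s$ ends an interval of $\pi_r$.

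The *backward sweep* first releases $R$. Then, for $s=m,\dots,1$, it releases $\{i_s,j_s\}$, followed by the set of relays $r$ for which $s$ begins an interval of $\pi'_r$.

Let $W(B)$ be the forward sweep followed by the backward sweep, and let $\Phi(B)$ be its hub-to-hub block. The relay columns of $W(B)$ vanish, so every eigenvalue of $\Phi(B)$ is an eigenvalue of $W(B)$.

*The bipartite part.* Let $B^\circ$ retain only the arrows between a hub and a relay. Then $\|B^\circ\|\le\|B\|$, and the schedule depends only on $B^\circ$.

Run the forward sweep in the model $B^\circ$, taking the hub values from $h$ to $h'$. When hub $a$ is released, relay $r$ reflects the new value of hub $b$ exactly when $\operatorname{ind}(b)<_{\pi_r}\operatorname{ind}(a)$. Thus $h'=J_nh+K_n(h'-h)$, where
$$(J_n)_{ab}=\frac{\sigma^2}{n}\sum_{r\in R}g_{ar}g_{rb},\qquad (K_n)_{ab}=\frac{\sigma^2}{n}\sum_{r\in R}g_{ar}g_{rb}\,\mathbf 1\big(\operatorname{ind}(b)<_{\pi_r}\operatorname{ind}(a)\big).$$
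By the law of large numbers, $J_n\to0$ and $K_n\to K$ in probability, with $K_{j_ti_s}=\sigma^2\Gamma_{ts}$. All other entries of $K$ vanish, since their summands contain a centered factor independent of the remaining factors. In particular, $K^2=0$. The forward sweep therefore acts on the hubs by
$$(I-K_n)^{-1}(J_n-K_n)\ \longrightarrow\ -K.$$

In the backward sweep, the indicator becomes $\mathbf 1(\operatorname{ind}(a)<_{\pi'_r}\operatorname{ind}(b))$, and the same computation gives the limit $-K^{\mathsf T}$. Each sweep begins by erasing the previous relay values. Hence $\Phi(B^\circ)\to K^{\mathsf T}K$, whose spectral radius is $\sigma^4\|\Gamma\|^2>1$.

*The remaining arrows.* It suffices to show that $\Phi(B)-\Phi(B^\circ)\to0$ in probability. Let $I_S$ be the coordinate projection onto $\mathbb R^S$. Then
$$P_S=\sum_{p\ge0}(I_SB)^p(I-I_S),$$
and likewise for $B^\circ$. The schedule has $4m+2$ releases, and both matrices have norm at most $\theta$. Truncating each series at a large fixed degree therefore causes an arbitrarily small error, uniformly in $n$.

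In the truncated product, substitute
$$B=B^\circ+\sigma I_RHI_R+\Delta.$$
Here $H$ is as in Lemma 6 and independent of $B^\circ$. The matrix $\Delta$ accounts for the arrows between hubs and for the zero diagonal, so $\|\Delta\|\to0$ in probability.

Each hub entry of the difference between the two truncated products is a sum of boundedly many terms. Terms containing $\Delta$ tend to zero, since their other factors are bounded in probability. Every other term contains $H$ and, conditionally on $B^\circ$, has the form in Lemma 6. So the difference tends to zero. □

## 5 A Model That Needs the Axiom of Choice: Example

Consider three quantities, each of which responds to the gap between the other two:
$$v_1=\beta(v_2-v_3)+u_1,\qquad v_2=\beta(v_3-v_1)+u_2,\qquad v_3=\beta(v_1-v_2)+u_3.$$
Call this model $M_\beta$, where $\beta>0$. The principal minors of $A$ are $1$, $1+\beta^2$ and $1+3\beta^2$, so every submodel has a unique solution. Moreover $\|B\|=\sqrt3\,\beta$. In particular, the model with $\beta=0.55$ is a Euclidean contraction and is stable.

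We write DC for the principle of dependent choice.

**Theorem 6**

*(a) For $0<\beta<1/2$, the norm $\sum_i|(Av)_i|$ represents $M_\beta$. For $\beta=1/2$, there is no closeness order.*

*(b) For $1/2<\beta<1$, there is no Borel closeness order.*

*(c) For each rational $\beta\in(1/2,1)$, ZFC proves that a metric represents $M_\beta$. If ZF is consistent, the statement that $M_\beta$ has a closeness order is independent of ZF + DC.*

**Proof:** (a) The first claim follows from Theorem 3. For $\beta=1/2$, releasing the variables one at a time gives
$$(-1,1,-1)\to(1,1,-1)\to(1,-1,-1)\to(1,-1,1).$$
The last world is the negative of the first, so three more releases close a loop.

(b) Release the variables one at a time in cyclic order. The successive new values satisfy $s_k=\beta(s_{k-2}-s_{k-1})$. For $\beta>1/2$, the polynomial $z^2+\beta z-\beta$ has a root below $-1$, so $\mathcal S$ is unbounded. Eq. (7) gives the gain $\mu=-2\beta^2/(1+\beta^2)$, and $|\mu|<1$ because $\beta<1$. Now apply Lemma 3 and Theorem 1.

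(c) A rational number in $(1/2,1)$ has numerator greater than $1$. Corollary 1(b) therefore supplies a metric in ZFC.

Shelah (1984) proved that, if ZF is consistent, so is ZF + DC together with the statement that every set of reals has the Baire property. We show in that theory that $M_\beta$ has no closeness order.

Suppose it has one. The derivation of Eq. (8) used no choice. Pulling the order back along $s\mapsto e^sc_k$, we obtain a total preorder on a circle $\mathbb T$ and a rotation $\tau$ such that $\tau(s)\prec s$ for every $s$. The rotation cannot be periodic, so its forward and backward orbits are dense.

Let $D=\{(s,s'):s\preceq s'\}$. The torus $\mathbb T^2$ has a comeager subset homeomorphic to the irrationals, so $D$ has the Baire property. By totality, $D$ and its reflection cover the torus. Hence $D$ is comeager in some nonempty open set $O$.

Each translation $(s,s')\mapsto(\tau^is,\tau^{-j}s')$, with $i,j\ge0$, maps $D$ into itself. The images of $O$ under these translations cover the torus. So $D$ is comeager. The set $\{(s,s'):s'\preceq\tau(s)\}$ is the image of $D$ under a homeomorphism of the torus, and is also comeager. A point in both sets satisfies $s\preceq s'\preceq\tau(s)$, a contradiction. □

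By the reduction following Definition 2, the independence in part (c) also holds for Lewis structures with an arbitrary totally preordered set of worlds. Zero–one arguments of this general type are used in welfare economics, where Zame (2007) showed that certain equitable orderings of infinite utility streams cannot be obtained in ZF + DC. Here the obstruction comes from three linear equations.

## 6 Conclusions and Discussion

For linear models, the comparison between causal and closest-world counterfactuals has two outcomes. At the level of logic, the two almost always agree, since almost every model is represented by a metric. At the level of representation, they can differ sharply. A stable model either has a distance given by finitely many linear forms or has no Borel ranking at all, and large Gaussian models fall in the second class.

This bears on the suggestion that causal models are how we encode closeness. Every counterfactual of $M_{0.55}$ can be computed by solving at most three linear equations. Yet no Borel measure of closeness reproduces those answers, and ZF + DC, if consistent, cannot prove that any ranking does. Such equations are better regarded as a semantics in their own right than as an abbreviation for a distance.

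Three limits of the analysis should be noted. First, Lewis's requirement that any two worlds be comparable is essential. If partial orders are allowed, as in [Halpern, 2013], then $\lhd$ itself is a Borel ordering with the right closest worlds whenever it has no loops. Second, Theorem 5 is asymptotic, and its proof gives no useful estimate of how large $n$ must be. Third, for unstable linear models we have the exact criterion of Theorems 1 and 2 and the obstruction of Lemma 3, but no description as concrete as Theorem 4.

## Appendix A: Two Gaussian Lemmas

### A.1 Proof of Lemma 5

The lemma is a discrete relative of Lévy's observation that the quadratic variation of Brownian motion becomes infinite when it is maximized over partitions.

For an interval $J$, let $\zeta_J=\sum_{s,t\in J,\ s<t}\xi_s\eta_t$. Put
$$Y_m=\max_\pi\sum_{J\in\pi}(-\zeta_J).$$
The partition into singletons shows that $Y_m\ge0$. The maximum that defines $\pi(\xi,\eta)$ equals $\zeta_{[m]}+Y_m$, and $E\zeta_{[m]}=0$. Thus the entries of $\Gamma$ sum to $EY_m$, and $\|\Gamma\|\ge EY_m/m$.

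Suppose $c=\sup_mEY_m/m$ is finite. Given $\varepsilon>0$, choose $\ell$ with $EY_\ell/\ell>c-\varepsilon$. Concatenating partitions shows that $Y_m$ is at least a sum of $\lfloor m/\ell\rfloor$ independent copies of $Y_\ell$. The law of large numbers then gives $\limsup_m E(c-Y_m/m)^+\le\varepsilon$. Since $\varepsilon$ is arbitrary and $EY_m/m\le c$, it follows that
$$E(Y_m/m-c)^+\to0. \tag{9}$$

On the other hand, $Y_m\ge-\zeta_{[m]}$. Put $S_t=\sum_{s<t}\xi_s$. Conditionally on $\xi$, the variable $\zeta_{[m]}/m$ is a centered Gaussian with variance
$$m^{-2}\sum_tS_t^2\ \ge\ \Big(m^{-3/2}\sum_tS_t\Big)^2.$$
The quantity in parentheses is a centered Gaussian whose variance tends to $1/3$. Hence the probability that $-\zeta_{[m]}/m>c+1$ stays bounded away from zero for large $m$. This contradicts Eq. (9). □

### A.2 Proof of Lemma 6

We use Gaussian conditioning, as in [Bolthausen, 2014]. Assume $n\ge p$, and put $x_1=x$ and $x_{j+1}=N_jHx_j$.

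Choose orthonormal vectors $q_1,\dots,q_p$ successively by Gram–Schmidt, so that $x_j\in\operatorname{span}(q_1,\dots,q_j)$. When $x_j$ lies in the previous span, choose $q_j$ by a fixed measurable rule. Put $z_j=\sqrt n\,Hq_j$. By induction, $x_j$ and $q_j$ are functions of $z_1,\dots,z_{j-1}$.

Conditionally on these vectors, the restriction of $\sqrt n\,H$ to the orthogonal complement of $q_1,\dots,q_{j-1}$ is still standard Gaussian. Each $z_j$ is therefore a standard Gaussian vector. Finally,
$$|y^{\mathsf T}Hx_p|=n^{-1/2}\Big|\sum_{j\le p}\langle x_p,q_j\rangle\langle y,z_j\rangle\Big|\ \le\ n^{-1/2}\|H\|^{p-1}\sum_{j\le p}|\langle y,z_j\rangle|.$$
The last sum has expectation at most $p$, and $\|H\|$ is bounded in probability. □
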